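\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Inference of Utilities and Time Preference\\ from a Single Wealth Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a robo-advisor can learn about a client from one realized trajectory of her account balance. The client consumes and invests optimally in a Black--Scholes market. Her consumption utility, terminal utility and discounting scheme are all unknown. One trajectory always determines the scheme, and it determines the consumption utility at the levels that she actually consumed. We show that the scheme decides whether both utilities are determined at \emph{all} levels. Under exponential discounting they never are. Under hyperbolic discounting, or when a life goal is superimposed on any analytic scheme, they always are, however short the horizon. If the discount function is entire of exponential type, as finite mixtures of exponentials are, a trajectory on $[0,T]$ identifies every client if and only if that function has a complex zero with real part less than $T$. Among all Lipschitz schemes with a prescribed discount rate on some interval, at most two fail to identify every client.
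\end{abstract}

\section{Introduction}

A robo-advisor has to learn a client's preferences from what the client does. Cao, Wu and Xu \cite{CWX} describe these preferences by a utility $U_1$ of consumption, a utility $U_2$ of terminal wealth, and a discounting scheme $\beta$ whose varying rate can express life goals. They give conditions under which all three are identified when the client discloses her entire policy, that is, what she would consume and invest at every date and in every state.

An account history contains much less. It is one curve, and along it the client consumes only within a bounded range. Yet advice matters most in circumstances that she has not met, such as a crash or a windfall. Her present wealth does reflect those circumstances, because it finances what she plans to consume in them. But it also finances her terminal wealth, and a change in $U_1$ might be cancelled by a change in $U_2$. This leads to our question.
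\begin{center}
\emph{Does one wealth trajectory determine the utilities at levels that the client never experienced?}
\end{center}

\paragraph{Framework, results, and contributions.}
The inference agent knows the market coefficients and observes the stock price and the client's wealth on $[0,T]$. We call a scheme $\beta$ \emph{revealing} if, for every client who uses it, these observations determine $\beta$ and determine $U_1,U_2$ on all of $(0,\infty)$, up to the unavoidable affine transformations. The agent is not told the scheme, and the utilities are only assumed to be $C^2$ with relative risk aversion between two positive constants. Our results are as follows.
\begin{enumerate}
\item \emph{Life goals reveal.} A scheme whose rate follows an analytic function for a while and then departs from it is revealing. Among all schemes whose rates agree on a given interval, at most two are not revealing (Theorem \ref{thm:goal}).
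\item \emph{Complex singularities reveal.} A scheme is revealing if its continuation along a segment leading to the left in the complex time plane ends at a zero, a pole or a power branch point (Proposition \ref{prop:pole}). This covers hyperbolic discounting for every $T>0$.
\item \emph{An exact criterion.} If $\beta$ is entire of exponential type, it is revealing if and only if it has a zero in the half-plane $\re z<T$ (Theorem \ref{thm:zero}).
\end{enumerate}
Exponential discounting is therefore not revealing. A mixture of two exponentials becomes revealing exactly when $T$ passes the date at which the patient component overtakes the impatient one.

The proofs reduce the question to one about the heat equation. A source of fixed shape moves along a curve which is, up to scaling and a linear term, the graph of $\log\beta$. Identification can fail only if such a source leaves the temperature exactly zero on one side. A source in uniform motion can do so, and we study which accelerated sources can.

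\paragraph{Related literature and comparisons.}\mbox{}

\medskip\noindent\underline{Utility inference from policies.}
Black \cite{Black}, He and Huang \cite{HeHuang}, and Cox, Hobson and Ob{\l}\'oj \cite{CHO} characterize the consumption and investment policies that come from utility maximization. K\"allblad \cite{Kallblad} and, recently, Angoshtari and Zariphopoulou \cite{AZ} recover a utility from initial data, which in \cite{AZ} is the value function. Theorems 1 and 2 of \cite{CWX} also recover a general scheme. In all these works the data are functions given at every level of wealth. In particular, the proof of \cite[Theorem 1]{CWX} reads both utilities off the policy at the terminal date, of which a trajectory shows one point.

\medskip\noindent\underline{Inference from one realization.}
The closest work is that of Dybvig and Rogers \cite{DR}, who show that one wealth path determines a utility of terminal wealth. Lemma \ref{lem:path} adapts their idea of using the irregularity of the path to recover the wealth function around it. Without consumption, that function is analytic in the state, so local information is global. With consumption it need not be analytic, and the two utilities can mask each other. To our knowledge, the role of the discounting scheme in preventing this has not been studied.

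\medskip\noindent\underline{Inverse source problems.}
Liu, Hu and Yamamoto \cite{LHY} and Zhao \cite{Zhao} recover profiles or orbits of moving sources in diffusion equations with known initial state. Here the initial state corresponds to $U_2$ and is unknown, which is why the answer depends on the orbit. Our identity \eqref{eq:global} is of a kind familiar from free boundary problems; see for instance \cite{BBD}.

\medskip\noindent\underline{Time inconsistency.}
As in \cite{CWX}, the scheme is a function of calendar time and the client follows the plan that is optimal at time zero. We do not treat the equilibrium policies studied, for example, in \cite{EL}.

\section{Continuous-time Framework}

\paragraph{Market and wealth.}
A bond earns the rate $r\in\R$, and a stock follows $\dd S_t=S_t(\mu\dd t+\sigma\dd W_t)$, where $\sigma>0$ and $\vartheta:=(\mu-r)/\sigma>0$. Observing $S$ amounts to observing $B_t:=W_t+\vartheta t$, which is a Brownian motion under the pricing measure. With allocation $\alpha_t$ and consumption $c_t\ge0$, wealth satisfies
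\[
\dd X_t=\big\{X_t[r+\alpha_t(\mu-r)]-c_t\big\}\dd t+\sigma\alpha_tX_t\dd W_t,\qquad X_0>0,
\]
and it must stay nonnegative.

\paragraph{Client's preference.}
The client maximizes
\[
\mathbb E\Big[\int_0^T\beta_tU_1(c_t)\dd t+\beta_TU_2(X_T)\Big].
\]
Each $U_i$ belongs to $C^2((0,\infty))$, has $U_i'>0$, and has relative risk aversion $-xU_i''(x)/U_i'(x)$ between two positive constants, which may depend on the client. This condition replaces the positivity and boundary conditions on the utilities in \cite{CWX}. We also drop the large a priori bound that \cite{CWX} places on the controls.

\paragraph{General discounting scheme.}
A \emph{scheme} is a positive Lipschitz function $\beta$ on $[0,T]$, normalized by $\beta_0=1$. Its rate is $\rho=-\dot\beta/\beta$. We encode it by the Lipschitz curve
\[
b(t):=\vartheta^{-1}\big[\log\beta_t+(r-\vartheta^2/2)\,t\big].
\]

Throughout, $C$ and $c$ denote positive constants, and $p_h(v)=(2\pi h)^{-1/2}e^{-v^2/2h}$. A function is \emph{caloric} on an open set if it solves $\partial_t\phi+\frac12\partial_v^2\phi=0$ there. Caloric functions are smooth, and are real-analytic in $v$.

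\subsection{Preliminary Analysis}

The optimal plan is given by the martingale method \cite{KLS}. Multiply both utilities by the same positive constant so that the Lagrange multiplier of the budget constraint is $1$, and put
\[
f(u):=(U_1')^{-1}(e^{-\vartheta u}),\qquad g(u):=(U_2')^{-1}(e^{-\vartheta u}),\qquad u_t:=B_t+b(t).
\]
The state price density equals $\beta_te^{-\vartheta u_t}$. Hence $c_t=f(u_t)$, $X_T=g(u_T)$ and $X_t=\calX(t,u_t)$, where
\begin{equation}\label{eq:wealth}
e^{-rt}\calX(t,v+b(t))=\int_t^Te^{-rs}(p_{s-t}*f)(v+b(s))\dd s+e^{-rT}(p_{T-t}*g)(v+b(T)).
\end{equation}
The ratio $f'/f$ is $\vartheta$ divided by the relative risk aversion, and likewise for $g$. So $f$ and $g$ belong to
\[
\mathcal F:=\{f\in C^1(\R):\ f>0,\ \ 0<\inf f'/f\le\sup f'/f<\infty\}.
\]
Conversely, any $f,g\in\mathcal F$ and any scheme define a client with initial wealth $\calX(0,0)$. We therefore regard a client as a triple $(f,g,b)$. Two clients have the same triple exactly when they have the same initial wealth and scheme, and their utilities agree up to a common positive factor and additive constants.

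Call a continuous path $B$ with $B_0=0$ \emph{rough} if on no nondegenerate interval is it monotone or H\"older continuous of order $3/4$. Almost every Brownian path is rough, since its quadratic variation is positive on every rational interval.

\begin{definition}
The \emph{record} of a client along $B$ is the function $t\mapsto\calX(t,B_t+b(t))$ on $[0,T]$. She is \emph{identified} along $B$ if no other triple has the same record. A scheme is \emph{revealing} if every client with that scheme is identified along every rough path.
\end{definition}

The difference of two clients with the same scheme solves a linear equation. For a Lipschitz function $b:[0,T]\to\R$, a \emph{$b$-pair} consists of continuous real functions $Y$ on $[0,T]\times\R$ and $F$ on $\R$, both $O(e^{C|u|})$, such that $Z(t,v):=e^{-rt}Y(t,v+b(t))$ satisfies
\begin{equation}\label{eq:heat}
\partial_tZ+\tfrac12\partial_v^2Z+e^{-rt}F(v+b(t))=0
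\end{equation}
in distributions on $(0,T)\times\R$. The $b$-pairs form a linear space, which is invariant under translation and mollification in $u$ and does not change if a constant is added to $b$. By uniqueness for the heat equation, $F$ and $Y(T,\cdot)$ determine $Y$. By \eqref{eq:wealth}, $(\calX,f)$ is the $b$-pair with terminal value $g$.

\begin{lemma}\label{lem:path}
Let $B$ be rough and $J:=\{B_t+b(t):t\in[0,T]\}$. Clients $(f,g,b)$ and $(\tilde f,\tilde g,\tilde b)$ have the same record along $B$ if and only if
\[
b=\tilde b,\qquad f=\tilde f\ \text{ on }J,\qquad \calX=\tilde\calX\ \text{ on }[0,T]\times J.
\]
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity we use the following observation.

\smallskip
$(*)$ \emph{Near a point of the graph of $B$ with $0<t<T$, let $\phi(t,v)$ be uniformly $3/4$-H\"older in $t$ and have a continuous derivative $\partial_v\phi$. If $\phi$ vanishes on the graph near that point, so does $\partial_v\phi$.}
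\smallskip

Indeed, near a point of the graph where $\partial_v\phi\neq0$ we would have
\[
c|B_t-B_s|\le|\phi(t,B_t)-\phi(t,B_s)|=|\phi(s,B_s)-\phi(t,B_s)|\le C|t-s|^{3/4}.
\]

\noindent\underline{Step 1.} Let $D(t,v)$ be the difference of the functions \eqref{eq:wealth} for the two clients. It vanishes on the graph of $B$. In $L^1$ with any exponential weight, and for $0<h,\epsilon\le T$,
\[
\|p_h'\|\le Ch^{-1/2},\qquad \|p_{h+\epsilon}-p_h\|\le C\min(1,\epsilon/h).
\]
Placing one derivative on $f$ in \eqref{eq:wealth}, we see that $D\in C^{1,2}((0,T)\times\R)$ and that $\partial_vD$ is locally $3/4$-H\"older in $t$. Two applications of $(*)$ give $\partial_vD=\partial_v^2D=0$ on the graph. Also $\partial_tD=0$ on the graph, since otherwise $B$ would be injective, hence monotone, on some interval. Now \eqref{eq:heat} and continuity give
\[
f(B_t+b(t))=\tilde f(B_t+\tilde b(t)),\qquad t\in[0,T].
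\]

\noindent\underline{Step 2.} Put $\psi=\tilde f^{-1}\circ f$ and apply $(*)$ to $\psi(v+b(t))-v-\tilde b(t)$. This gives $\psi'=1$ on $J$. Taking $t=0$ gives $\psi(0)=0$. Hence $f=\tilde f$ on $J$ and $b=\tilde b$.

\smallskip\noindent\underline{Step 3.} Now $D$ is caloric where $0<t<T$ and $v+b(t)\in\operatorname{int}J$. By $(*)$ and induction, all its $v$-derivatives vanish at $(t,B_t)$ whenever $u_t\in\operatorname{int}J$. For such $t$, analyticity gives $\calX(t,\cdot)=\tilde\calX(t,\cdot)$ on $J$. These times are dense, because $t\mapsto u_t$ is continuous and is constant on no interval.
\end{proof}

\subsection{The Inverse Problem: Reduction to a Moving Source}

By Lemma \ref{lem:path}, the scheme is always identified, and so is $U_1$ on the range of realized consumption. It remains to extrapolate beyond $J$.

\begin{proposition}\label{prop:reduce}
The following are equivalent.
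\begin{enumerate}[(i)]
\item The scheme $\beta$ is not revealing.
\item There are $q>0$ and a $b$-pair with $F\not\equiv0$ and $|Y|+|F|\le Ce^{qu}$, such that $Y$ and $F$ vanish for all $u$ in a fixed half-line.
\item Some client with scheme $\beta$ and constant relative risk aversion is identified along no rough path.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i), and take two different clients with the same record. By Lemma \ref{lem:path}, $(Y,F)=(\calX-\tilde\calX,f-\tilde f)$ is a $b$-pair that vanishes for $u\in J$. If $F\equiv0$, then $Y\equiv0$ by analyticity, and the clients coincide. So $F\not\equiv0$. Fix $a\in\operatorname{int}J$. Multiplying by the indicator of $\{u>a\}$ or of $\{u<a\}$ gives two $b$-pairs, at least one of which has a nonzero source. Let $0<q_-\le q_+$ bound the logarithmic derivatives of $f,g,\tilde f,\tilde g$. By \eqref{eq:wealth}, the first pair is $O(e^{q_+u})$ and the second is $O(e^{q_-u})$. This proves (ii).

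Assume (ii). After mollification, $F'$ and $\partial_uY$ are also continuous and $O(e^{qu})$. Take the client $f=g=e^{qu}$ and a rough path, and translate the pair so that it vanishes on $J$. For small $\epsilon\ne0$, the functions $f+\epsilon F$ and $g+\epsilon Y(T,\cdot)$ lie in $\mathcal F$. They define a different client, whose wealth function is $\calX+\epsilon Y$ and whose record is therefore the same. This proves (iii), which clearly implies (i).
\end{proof}

Call a Lipschitz curve $b$ \emph{silent} if there is a $b$-pair with $F\not\equiv0$ that vanishes for $u\le0$. Translating in $u$ and reflecting $u\mapsto-u$, we obtain from Proposition \ref{prop:reduce} that
\begin{equation}\label{eq:silent}
b\text{ is silent}\ \Longrightarrow\ \beta\text{ is not revealing}\ \Longrightarrow\ b\text{ or }-b\text{ is silent}.
\end{equation}

For a pair that vanishes on $u\le0$, let $\hat F(\lambda)=\int_0^\infty e^{-\lambda u}F(u)\dd u$, and define $\hat Y(t,\lambda)$ in the same way. If $\Lambda>0$ is large, these transforms are bounded and holomorphic in a neighborhood of $\HH:=\{\re\lambda\ge\Lambda\}$. Put
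\[
E(z,\lambda):=\exp\big(\tfrac12\lambda^2z+\lambda b(z)-rz\big).
\]
The transform of \eqref{eq:heat} is $\partial_t(\hat YE)=-\hat FE$, that is,
\begin{equation}\label{eq:global}
\hat Y(s,\lambda)E(s,\lambda)-\hat Y(t,\lambda)E(t,\lambda)=\hat F(\lambda)\int_s^tE(z,\lambda)\dd z,\qquad s,t\in[0,T],\ \lambda\in\HH.
\end{equation}

We study \eqref{eq:global} for large $\lambda$. \emph{The ray $\varphi$} is the set $\{\Lambda+Re^{i\varphi}:R\ge0\}$, and all sectors have vertex $\Lambda$. On an unbounded set, a function has \emph{exponential type} if it is $O(e^{C|\lambda|})$ at infinity, and \emph{Gaussian decay} if it is $O(e^{-c|\lambda|^2})$. Besides the Paley--Wiener theorems, we use two classical facts.
\begin{enumerate}[(A)]
\item (Ahlfors--Heins \cite{AH}; see also \cite[Chapter 7]{Boas}.) If $\Phi\not\equiv0$ is bounded and holomorphic on $\HH$, then $R^{-1}\log|\Phi(\Lambda+Re^{i\varphi})|$ has a finite limit as $R\to\infty$ for almost every $\varphi\in(-\pi/2,\pi/2)$. In particular, $1/\Phi$ has exponential type on almost every such ray.
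\item (Phragm\'en--Lindel\"of \cite[Chapter 1]{Boas}.) Let $\Phi$ be holomorphic and $O(e^{C|\lambda|^2})$ on a closed sector of opening less than $\pi/2$. If $\Phi$ has exponential type on both edges, it has exponential type on the sector. If in addition it has Gaussian decay on one edge, it has Gaussian decay on every interior ray.
\end{enumerate}
The last assertion follows from the preceding one on multiplying $\Phi$ by $\exp(\pm i\epsilon e^{-2i\varphi_*}(\lambda-\Lambda)^2)$, where $\varphi_*$ is the other edge and $\epsilon$ is small.

\section{Identifiability under General Discounting}

\subsection{Schemes with Life Goals}

We begin with a criterion for two curves to coincide. Write $E_j$ for the kernel $E$ built from $b_j$.

\begin{lemma}\label{lem:curves}
Let $b_1,b_2$ be real and Lipschitz near $0$, with $b_1(0)=b_2(0)$, and let
\[
G(t,\lambda):=e^{-\lambda^2t/2}\int_0^t(E_1-E_2)(s,\lambda)\dd s.
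\]
Let $0<\varphi_1<\pi/4<\varphi_2<\pi/2$. If $G(t,\cdot)$ has exponential type on the rays $\varphi_1$ and $\varphi_2$ for every $t$ near $0$, then $b_1=b_2$ near $0$.
\end{lemma}

\begin{proof}
Let the hypotheses hold for $|t|\le2\epsilon$, let $L>0$ be a Lipschitz constant of both curves, and put $\Delta=b_1-b_2$. We first turn the hypothesis into a statement about supports, and then treat $t<0$ and $t>0$ separately.

\smallskip\noindent\underline{Step 1.} The function $G(t,\cdot)$ is entire, is real on $\R$, and is $O(e^{C|\lambda|^2})$. By its definition, it has exponential type on the closed sectors where $t\cos2\varphi\ge0$.

If $t<0$, apply (B) to $[-\pi/4,\varphi_1]$ and $[\varphi_1,\pi/4]$. Then $G(t,\cdot)$ has exponential type on $|\varphi|\le3\pi/4$, and hence on $\re\lambda\ge0$. If $t>0$, apply (B) to $[\pi/4,\varphi_2]$, $[\varphi_2,3\pi/4]$ and their conjugates. Then $G(t,\cdot)$ has exponential type on $\C$. Since
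\[
G(t,\lambda)=e^{\lambda^2(2\epsilon-t)/2}G(2\epsilon,\lambda)-e^{-\lambda^2t/2}\int_t^{2\epsilon}(E_1-E_2)(s,\lambda)\dd s,
\]
it follows that $|G(t,i\xi)|\le C/(1+\xi^2)$ for $\xi\in\R$ and $|t|\le\epsilon$. Thus
\[
w(t,v):=\frac1{2\pi}\int_\R e^{-i\xi v}G(t,i\xi)\dd\xi
\]
is real, bounded and continuous on $[-\epsilon,\epsilon]\times\R$. It solves
\[
\partial_tw+\tfrac12\partial_v^2w=e^{-rt}(\delta_{b_1(t)}-\delta_{b_2(t)}),
\]
so it is caloric off the two curves. By the Paley--Wiener theorems, $w(t,v)$ vanishes for large $v$ if $t<0$, and for large $|v|$ if $t>0$. By analyticity in $v$ and continuity,
\begin{align}
w(t,v)&=0\quad\text{if }-\epsilon<t<0\text{ and }v\ge\max(b_1(t),b_2(t)),\label{eq:left}\\
w(t,v)&=0\quad\text{if }0<t<\epsilon\text{ and }v\text{ is not strictly between }b_1(t)\text{ and }b_2(t).\label{eq:right}
\end{align}

\noindent\underline{Step 2.} Let $\eta>0$ be small. Suppose that $M:=\max_{[-\eta,0]}|\Delta|$ is positive and is attained at $t$. By symmetry assume $\Delta(t)=M$. Since $M\le2L|t|\le2L\eta$, we have $M^2\le|t|$ and $4LM\le1$.

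For $s\in(t,0]$ put $h=s-t$ and $A=b_1(t)-b_1(s)$, so that $|A|\le Lh$. By \eqref{eq:left},
\[
0=-w(t,b_1(t))=\int_t^0e^{-rs}\big[p_h(A)-p_h(A+\Delta(s))\big]\dd s.
\]
The bracket equals $p_h(A)\big[1-e^{-A\Delta(s)/h}e^{-\Delta(s)^2/2h}\big]$, which is at least
\[
p_h(A)\Big[\big(1-e^{-\Delta(s)^2/2h}\big)-\big(e^{LM}-1\big)\Big].
\]
Here $ch^{-1/2}\le p_h(A)\le h^{-1/2}$. For $h\le M^2$ we have $\Delta(s)\ge M-2LM^2\ge M/2$, so $\Delta(s)^2/2h\ge1/8$. Therefore
\[
0\ge c\int_0^{M^2}h^{-1/2}\dd h-CM\int_0^\eta h^{-1/2}\dd h=2M\big(c-C\sqrt\eta\,\big),
\]
with $c,C$ independent of $\eta$. This is false for small $\eta$. Hence $\Delta=0$ on a left neighborhood of $0$.

\smallskip\noindent\underline{Step 3.} Suppose that $\Delta\not\equiv0$ on $[0,\epsilon/2]$. For every small $M>0$ there is then $t_M\in(0,\epsilon/2]$ with $|\Delta(t_M)|=M$. Put $\ell=M/(4L)$ and $v_M=(b_1(t_M)+b_2(t_M))/2$. On $[t_M,t_M+\ell]$ we have $|\Delta|\ge M/2$, and both curves stay within distance $M$ of $v_M$.

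Apply the maximum principle in the region between the curves over this time interval. By \eqref{eq:right} and $\cos1>1/2$, in that region $|w|$ is at most the caloric function
\[
2\|w\|_\infty\cos\Big(\frac{v-v_M}{M}\Big)\exp\Big(-\frac{t_M+\ell-t}{2M^2}\Big).
\]
So $|w|\le Ce^{-1/(16LM)}$ for $t\in[t_M,t_M+\ell/2]$. On the other hand,
\[
\int_\R v\,w(t,v)\dd v=\partial_\lambda G(t,0)=\int_0^te^{-rs}\Delta(s)\dd s,
\]
and the right side changes by at least $cM^2$ between $t_M$ and $t_M+\ell/2$. Hence $cM^2\le Ce^{-1/(16LM)}$, which is false for small $M$.
\end{proof}

\begin{theorem}[Life goals]\label{thm:goal}\mbox{}
\begin{enumerate}[(a)]
\item Let $\rho^0$ be real-analytic on an open interval $I\subset(0,T)$. If $\rho=\rho^0$ a.e.\ on some nondegenerate subinterval of $I$, but not a.e.\ on $I$, then $\beta$ is revealing.
\item Among all schemes whose rates equal a given function a.e.\ on a given nondegenerate interval, at most two are not revealing.
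\end{enumerate}
\end{theorem}

\begin{remark}
Model a life goal by $\beta_t=\beta^0_te^{\epsilon\kappa(t)}$, where $\kappa\not\equiv0$ is Lipschitz and vanishes near $t=0$. If the baseline $\beta^0$ is analytic, then $\beta$ is revealing for every $\epsilon\neq0$, however small or smooth the goal is. For an arbitrary baseline, at most two values of $\epsilon$ are exceptional. Part (a) also covers every piecewise constant rate that is not constant.
\end{remark}

\begin{proof}
We prove the following claim.

\smallskip
\emph{Let $b_1$ be silent, and let $b_2$ be either real-analytic on $I$ or silent. If $b_1=b_2$ on a nondegenerate subinterval of $I$, then $b_1=b_2$ on $I$.}
\smallskip

By \eqref{eq:silent}, part (a) follows by taking $b_1=\pm b$ and letting $b_2$ be a suitable primitive of $\pm(r-\vartheta^2/2-\rho^0)/\vartheta$. For (b), among three schemes that are not revealing, two have the same sign in \eqref{eq:silent}. By the claim with $I=(0,T)$, their curves differ by a constant. Both curves vanish at $t=0$, so the two schemes are equal.

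Suppose that the claim fails. Then a maximal nondegenerate interval on which $b_1=b_2$ has an endpoint $t_0\in I$. Divide \eqref{eq:global} by $E_1(t_0,\lambda)=E_2(t_0,\lambda)$ and move the time origin to $t_0$, so that $E_j(0,\lambda)=1$. Take a small $\eta\neq0$ such that $b_1=b_2$ between $0$ and $\eta$. We verify the hypothesis of Lemma \ref{lem:curves}, whose conclusion contradicts maximality. The argument $\lambda$ is omitted below.

\smallskip\noindent\underline{Case 1: $b_2$ is analytic.} We may assume that $b_2$ is holomorphic on $|z|<2|\eta|$. Let $(Y,F)$ be a pair that makes $b_1$ silent, and put
\[
\Phi:=\hat Y(0)-\hat F\int_0^{i|\eta|}E_2(z)\dd z=\hat Y(\eta)E_2(\eta)+\hat F\int_{i|\eta|}^{\eta}E_2(z)\dd z.
\]
The two expressions agree by \eqref{eq:global} and Cauchy's theorem.

The first expression has exponential type on the quadrant $0\le\varphi\le\pi/2$, because $\re(i\lambda^2)\le0$ there. Let $\varphi_0=\pi/3$ if $\eta>0$, and $\varphi_0=\pi/6$ if $\eta<0$. Then $\re(e^{2i\varphi_0}z)<0$ on the segment $[i|\eta|,\eta]$, so the second expression has Gaussian decay on the ray $\varphi_0$. By (B), $\Phi$ has Gaussian decay on every ray $0<\varphi<\pi/2$.

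By (A), choose $0<\varphi_1<\pi/4<\varphi_2<\pi/2$ such that $1/\hat F$ has exponential type on both rays. For real $t$ near $0$, \eqref{eq:global} gives
\[
\hat F\,G(t)=e^{-\lambda^2t/2}\Phi-e^{-\lambda^2t/2}\hat Y(t)E_1(t)+\hat Fe^{-\lambda^2t/2}\int_t^{i|\eta|}E_2(z)\dd z.
\]
Consider the three terms on the rays $\varphi_j$, for small $|t|$. The first has Gaussian decay. The second has exponential type. So does the third, because $\re\big(e^{2i\varphi_j}(i|\eta|-t)\big)<0$. Hence $G(t)$ has exponential type on both rays.

\smallskip\noindent\underline{Case 2: $b_2$ is silent.} Let $(Y_j,F_j)$ make $b_j$ silent, and use a common $\Lambda$. By \eqref{eq:global},
\[
\hat F_2\hat Y_1(0)-\hat F_1\hat Y_2(0)=E_1(\eta)\big[\hat F_2\hat Y_1(\eta)-\hat F_1\hat Y_2(\eta)\big].
\]
The left side is bounded on $\HH$. The right side has Gaussian decay on every ray in $\HH$ with $\eta\cos2\varphi<0$. By (A), both sides vanish identically. Using \eqref{eq:global} again,
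\[
\hat F_1\hat F_2\,G(t)=e^{-\lambda^2t/2}\big[\hat F_1\hat Y_2(t)E_2(t)-\hat F_2\hat Y_1(t)E_1(t)\big].
\]
The right side has exponential type on $\HH$. Applying (A) to $\hat F_1\hat F_2$ provides the two rays.
\end{proof}

\subsection{Analytic Schemes}

Most schemes in common use are analytic, and Theorem \ref{thm:goal} does not decide them. For these we look at complex times to the left of $T$. We first show that a singularity there forces identification.

\begin{proposition}\label{prop:pole}
Let $t_0\in(0,T)$ and $z_0\in\C$ with $\re z_0<t_0$. Suppose that $\rho$ coincides near $t_0$ with a function that is meromorphic in a neighborhood of the segment $[t_0,z_0]$, and whose only pole on that segment is a simple pole at $z_0$ with real residue. Then $\beta$ is revealing.
\end{proposition}

\begin{proof}
Otherwise one of $\pm b$ is silent by \eqref{eq:silent}; call it $b$. Take a convex open neighborhood $N$ of the segment on which $\dot b$ is holomorphic except at $z_0$. Cut $N$ along the ray from $z_0$ that prolongs the segment. The cut domain is star-shaped about $t_0$, so $b$ continues holomorphically to it. Near $z_0$,
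\[
b(z_0+s)=-m\log s+\chi(s),\qquad m\in\R\setminus\{0\},
\]
where $\chi$ is holomorphic near $0$ and $\log s$ is real for $s>0$. Let $\Omega$ be the part of the cut domain where $\re z<t_0$. It is connected and contains the real points just to the left of $t_0$.

We continue \eqref{eq:global} to $\Omega$, apply it around $z_0$, and compare the result with a saddle point estimate.

\smallskip\noindent\underline{Step 1.} For $z\in\Omega$ and $\lambda\in\HH$, define
\[
K(z,\lambda):=\frac1{E(z,\lambda)}\Big[\hat Y(t_0,\lambda)E(t_0,\lambda)+\hat F(\lambda)\int_z^{t_0}E(s,\lambda)\dd s\Big].
\]
We claim that $K(z,\lambda)=O(|\lambda|^2)$ on $\HH$ for every $z\in\Omega$. For $s\in[z,t_0]$ and $\lambda=\Lambda+i\xi$,
\[
\log\Big|\frac{E(s,\lambda)}{E(z,\lambda)}\Big|\le-\tfrac12\xi^2\re(s-z)+C(1+|\xi|)|s-z|,\qquad \re(s-z)\ge c|s-z|,
\]
locally uniformly in $z$. So $K(z,\cdot)$ is bounded on $\partial\HH$, locally uniformly in $z$. For each $u<0$, the integral
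\[
\int_{\partial\HH}e^{\lambda u}\lambda^{-2}K(z,\lambda)\dd\lambda
\]
is therefore holomorphic in $z\in\Omega$. For real $z$ near $t_0$ we have $K=\hat Y$ by \eqref{eq:global}, and the integral vanishes on closing the contour to the right. Hence it vanishes for all $z\in\Omega$.

By the Paley--Wiener theorem, $\lambda^{-2}K(z,\lambda)$ agrees on $\partial\HH$ with the boundary values of a function in the Hardy space $H^2$. These boundary values are bounded and continuous, so that function, being their Poisson integral, is bounded and continuous on $\HH$. By the reflection principle it equals $\lambda^{-2}K(z,\lambda)$ throughout $\HH$. This proves the claim.

\smallskip\noindent\underline{Step 2.} Fix a small $\epsilon>0$. Take points $z_\pm\in\Omega$ on the circle $|z-z_0|=\epsilon$, close to the cut and on opposite sides of it. The cut points to the left, so $\re z_\pm<\re z_0$. Along the long arc between these points,
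\[
\hat F(\lambda)\int_{z_-}^{z_+}E(z,\lambda)\dd z=K(z_-,\lambda)E(z_-,\lambda)-K(z_+,\lambda)E(z_+,\lambda).
\]
Let $\lambda\to+\infty$ along the real axis, and divide by $\exp(\lambda^2z_0/2+\lambda\chi(0)-rz_0)$. By Step 1, the right side becomes $O(e^{-c\lambda^2})$. Now move the endpoints of the arc to the angles $\pm\pi$, continuing the logarithm along the circle. This costs another $O(e^{-c\lambda^2})$, since the arcs added or removed are compact subsets of $\re z<\re z_0$. Thus
\begin{equation}\label{eq:small}
\hat F(\lambda)\,\mathcal I(\lambda)=O(e^{-c\lambda^2}),\qquad
\mathcal I(\lambda):=\int_{|s|=\epsilon,\ |\arg s|<\pi}e^{\lambda^2s/2}s^{-m\lambda}e^{\lambda(\chi(s)-\chi(0))-rs}\dd s.
\end{equation}

\noindent\underline{Step 3.} Substituting $s=2|m|\zeta/\lambda$ and writing $R_\lambda=\epsilon\lambda/(2|m|)$, we get
\[
\mathcal I(\lambda)=\Big(\frac{2|m|}{\lambda}\Big)^{1-m\lambda}\int_{|\zeta|=R_\lambda,\ |\arg\zeta|<\pi}e^{|m|\lambda\zeta}\zeta^{-m\lambda}a_\lambda(\zeta)\dd\zeta.
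\]
Here $a_\lambda$ is holomorphic on $|\zeta|\le R_\lambda$ and satisfies $|a_\lambda(\zeta)|\le e^{C|\zeta|}$. It converges locally uniformly to $a(\zeta)=e^{2|m|\chi'(0)\zeta}$, which has no zeros.

If $m>0$, deform the contour to the unit circle together with the two sides of $[-R_\lambda,-1]$. The two sides contribute $O(1)$. By Laplace's method, the circle contributes
\[
i\int_{-\pi}^{\pi}e^{m\lambda(e^{i\theta}-i\theta)}a_\lambda(e^{i\theta})e^{i\theta}\dd\theta\ \sim\ i\,a(1)\,e^{m\lambda}\sqrt{\frac{2\pi}{m\lambda}}.
\]
If $m<0$, collapse the contour onto the two sides of $[-R_\lambda,0]$. The integral becomes $2i\sin(\pi m\lambda)$ times
\[
\int_0^{R_\lambda}e^{|m|\lambda(\log x-x)}a_\lambda(-x)\dd x\ \sim\ a(-1)\,e^{-|m|\lambda}\sqrt{\frac{2\pi}{|m|\lambda}}.
\]
In both cases, $|\mathcal I(\lambda)|\ge|\sin(\pi m\lambda)|\,e^{-C\lambda\log\lambda}$ for large $\lambda$.

By \eqref{eq:small}, $\hat F(\lambda)\sin(\pi m\lambda)$ has Gaussian decay on the ray $0$. It has exponential type on $\HH$, so by (B) it has Gaussian decay on every ray $0<\varphi<\pi/4$. On those rays $|\sin(\pi m\lambda)|\to\infty$, so $\hat F$ itself has Gaussian decay. By (A), $F\equiv0$, a contradiction.
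\end{proof}

In the opposite direction, if there is no singularity to the left of $T$ and the growth is moderate, then the two utilities can mask each other.

\begin{proposition}\label{prop:hide}
Suppose that $b$ extends holomorphically to the half-plane $\re z<T$, and that for some $L$
\begin{equation}\label{eq:growth}
\re\big(b(t+s)-b(t)\big)\le L|s|,\qquad|\im b(t+s)|\le L|s|\qquad(0\le t<T,\ \re s\le0).
\end{equation}
Then $\beta$ is not revealing. In particular, this is so if $\rho$ extends to a bounded holomorphic function on that half-plane.
\end{proposition}

\begin{proof}
Let $\lambda=x+iy$ with $x>0$. Call a complex number $\omega$ \emph{admissible} for $\lambda$ if
\[
|\omega|=1,\qquad\re\omega\le0,\qquad\tfrac12\re(\lambda^2\omega)+2L|\lambda|+|r|<-1.
\]
For such $\omega$, \eqref{eq:growth} gives $|E(t+h\omega,\lambda)/E(t,\lambda)|\le e^{-h}$ for all $h\ge0$.

Take $\omega=-1$ if $|y|\le x/2$, and $\omega=iy/|y|$ otherwise. In both cases $\frac12\re(\lambda^2\omega)\le-x|\lambda|/4$. So if $\Lambda$ is large, every $\lambda$ in a neighborhood of $\HH$ has an admissible direction. The admissible directions form an arc, being the intersection of a half-circle with an arc shorter than a half-circle. By Cauchy's theorem,
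\[
Q(t,\lambda):=\omega\int_0^\infty\frac{E(t+h\omega,\lambda)}{E(t,\lambda)}\dd h
\]
does not depend on the admissible $\omega$. Admissibility is an open condition on $\lambda$, so $Q(t,\cdot)$ is holomorphic, and $|Q|\le1$. Cauchy's theorem between two parallel rays gives
\[
Q(s,\lambda)E(s,\lambda)-Q(t,\lambda)E(t,\lambda)=\int_s^tE(z,\lambda)\dd z,\qquad s,t\in[0,T).
\]
This identity extends $Q$ continuously to $t=T$, with the same properties. Now put
\[
F(u):=\max(u,0),\qquad Y(t,u):=\frac1{2\pi i}\int_{\Lambda-i\infty}^{\Lambda+i\infty}e^{\lambda u}\lambda^{-2}Q(t,\lambda)\dd\lambda.
\]
The function $Y$ is real, continuous and $O(e^{\Lambda u})$, and it vanishes for $u\le0$. Since $\hat F=\lambda^{-2}$ and $\hat Y=\lambda^{-2}Q$, identity \eqref{eq:global} holds. Inverting the transform gives \eqref{eq:heat}. So $b$ is silent, and \eqref{eq:silent} applies.
\end{proof}

For a large class of schemes, the two propositions leave no gap.

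\begin{theorem}[Identifiability criterion]\label{thm:zero}
Let the scheme $\beta$ be the restriction of an entire function with $|\beta(z)|\le Ce^{C|z|}$. Then $\beta$ is revealing if and only if $\beta(z)=0$ for some $z\in\C$ with $\re z<T$.
\end{theorem}

\begin{remark}
The class contains every mixture $\beta_t=\int e^{-xt}\nu({\rm d}x)$ with $\nu$ a compactly supported probability measure. It also contains all schemes given by polynomials or trigonometric polynomials.
\end{remark}

\begin{proof}
Suppose that there is such a zero $z$, and choose $t_0\in(0,T)$ with $t_0>\re z$. Let $z_0$ be the first zero of $\beta$ on the segment from $t_0$ to $z$. There $\rho=-\beta'/\beta$ has a simple pole with integer residue, and Proposition \ref{prop:pole} applies.

Suppose that there is no such zero. Then $\log\beta$ is holomorphic on $\re z<T$, and it suffices to check \eqref{eq:growth} with $\log\beta$ in place of $b$. Since $\beta>0$ on $[0,T]$, the ratio $\beta'/\beta$ is bounded within some distance $\epsilon>0$ of that interval. This settles the case $|s|\le\epsilon$. For $|s|>\epsilon$, the first bound follows from the growth of $\beta$.

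For the second bound we use Backlund's method of estimating an argument \cite[Section 9.4]{Titchmarsh}. The entire function
\[
\Psi(\zeta):=\beta(t+\zeta s)+\beta(t+\zeta\bar s)
\]
equals $2\re\beta(t+\zeta s)$ for real $\zeta$. We have $\Psi(0)\ge2\min_{[0,T]}\beta$, and $|\Psi|\le Ce^{C|s|}$ on $|\zeta|\le2$. By Jensen's formula, $\Psi$ has at most $C(1+|s|)$ zeros in $[0,1]$. On each of the intervals into which they divide $[0,1]$, the argument of $\beta(t+\zeta s)$ changes by at most $\pi$. Hence $|\im\log\beta(t+s)|\le C|s|$ for $|s|>\epsilon$, and Proposition \ref{prop:hide} applies.
\end{proof}

We illustrate the results with four standard schemes.

\begin{example}[Exponential discounting]
The function $e^{-\rho z}$ has no zeros, so the scheme is not revealing. In fact no client with this scheme is identified. Here $b(t)=kt$ for a constant $k$. If $\phi\not\equiv0$ is smooth with compact support disjoint from $J$, then $Y=\phi(u)$ and $F=r\phi-k\phi'-\frac12\phi''$ form a $b$-pair. A small multiple of it can be added to any client without changing her record.
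\end{example}

\begin{example}[Hyperbolic discounting]
Let $\beta_t=(1+\delta t)^{-a}$ with $a,\delta>0$, as in \cite{LP}. Then $\rho(z)=a/(z+1/\delta)$. By Proposition \ref{prop:pole}, the scheme is revealing for every $T>0$.
\end{example}

\begin{example}[Two exponentials]
Let $\beta_t=\gamma e^{-\rho_1t}+(1-\gamma)e^{-\rho_2t}$ with $\rho_1<\rho_2$ and $0<\gamma<1$. Its zeros are
\[
t^*+\frac{(2j+1)\pi i}{\rho_2-\rho_1}\quad(j\in\mathbb Z),\qquad t^*:=\frac1{\rho_2-\rho_1}\log\frac{1-\gamma}{\gamma}.
\]
So the scheme is revealing if and only if $T>t^*$, where $t^*$ is the date at which its two terms are equal. For $\gamma=1/4$ and $\rho_2-\rho_1=1/2$, the threshold is $2\log3\approx2.2$. It does not depend on the market coefficients.
\end{example}

\begin{example}[Mortality]
The Gompertz--Makeham rate $\rho(t)=\rho_0+ae^{\delta t}$, with $a,\delta>0$, is bounded on every left half-plane. By Proposition \ref{prop:hide}, the scheme is not revealing for any $T$. A varying rate is therefore not enough for identification.
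\end{example}

\begin{remark}
Our results concern exact observations, and we claim no stability estimate. Rates that are polynomials in $e^t$ are not revealing by Proposition \ref{prop:hide}, and they approximate every continuous rate uniformly. So the exceptional schemes are dense, although they are rare in the sense of Theorem \ref{thm:goal}(b).
\end{remark}

\subsection{Longer and Infinite Time Horizons}

The positive results do not require the agent to observe the client until the end of her plan, or to know when it ends. Let the horizon be $T'\in(T,\infty]$, with $\beta$ positive and locally Lipschitz. If $T'=\infty$, there is no terminal utility, and we assume as usual that the optimal plan is $c_t=f(u_t)$, with finite cost equal to the initial wealth. Wealth is then given by \eqref{eq:wealth} with $T'$ in place of $T$, and without the last term if $T'=\infty$.

\begin{proposition}
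Suppose that the restriction of $\beta$ to $[0,T]$ is revealing. Then the record on $[0,T]$ along any rough path determines $\beta$ on $[0,T]$, the utility $U_1$ on $(0,\infty)$ up to an affine transformation, and the consumption and allocation policies on $[0,T]\times(0,\infty)$. This holds among clients of all horizons $T'\in[T,\infty]$.
\end{proposition}

\begin{proof}
The function $\calX(T,\cdot)$ is an integral of translates of $f$, and of $g$ if $T'<\infty$, against positive measures. It is finite at some point. Since $f(u+v)\le e^{C|v|}f(u)$, and likewise for $g$, it is finite everywhere. By dominated convergence it is $C^1$ and inherits the bounds on the logarithmic derivative, so it lies in $\mathcal F$.

By the semigroup property, on $[0,T]$ the client has the same wealth function as the client $(f,\calX(T,\cdot),b)$ with horizon $T$. The same is true of any competitor. So the record determines $f$, and it determines $b$ and $\calX$ for $t\le T$. At wealth $x=\calX(t,u)$, consumption is $f(u)$ and the allocation is $\partial_u\calX(t,u)/(\sigma x)$.
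\end{proof}

In particular, an arbitrarily short initial stretch of a hyperbolic discounter's account history determines her utility at every level of consumption.

\end{document}
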